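# Generic convergence of bounded gradient penalty iterates to local minimizers for nonconvex objectives and definable convex penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the rapid gradient penalty algorithm (**RGPA**) for minimizing a possibly nonconvex $C^2$ function $f$ over the minimizers of a convex function $g$ on $\mathbb R^d$. Both gradients are Lipschitz continuous, $g$ is definable in an o-minimal structure (for example, semialgebraic), and the parameters satisfy explicit step size and growth conditions. We prove that, for almost every linear perturbation of $f$ and almost every starting point, the iterates, if bounded, converge to a strong local minimizer. No error bound, constraint qualification or Attouch–Czarnecki condition is needed. If $g$ has growth of rational order $\rho\ge2$ and the penalty parameters $\beta_n$ vary slowly, the distance to the limit is $O(\beta_n^{-1/(\rho-1)})$. Two counterexamples show that neither the perturbation nor definability can be omitted.

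*Keywords:* gradient penalty algorithm, simple bilevel optimization, strict saddle, o-minimal structure

*Mathematics Subject Classification.* 65K05, 90C26, 90C31.

## 1. Introduction

Let $f:\mathbb R^d\to\mathbb R$ be of class $C^2$ and let $g:\mathbb R^d\to\mathbb R$ be convex and differentiable. Suppose that their gradients have Lipschitz constants $L_f$ and $L_g>0$, and that $\min g=0$. Our subject is the problem

$$\min_{x\in\mathcal C}f(x),\qquad \mathcal C:=\arg\min g. \tag{1.1}$$

The function $f$ need not be convex, and the projection onto $\mathcal C$ is not available to the algorithm.

Penalty methods for (1.1) were developed mainly for convex $f$. In 2010, Attouch and Czarnecki [3] proved convergence of a multiscale gradient flow under a summability condition on the Fenchel conjugate of $g$. In 2012, Peypouquet [17] treated the explicit gradient scheme. In 2021, Artsawang and Ungchittrakool [2] added an extrapolation step and proved weak convergence of

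$$(\mathbf{RGPA})\quad\begin{cases}y_n=x_n-\lambda_n\nabla f(x_n)-\lambda_n\beta_n\nabla g(x_n),\\ x_{n+1}=y_n+\alpha_n(y_n-x_n),\end{cases}$$

where $\lambda_n,\beta_n>0$. We allow any $\alpha_n\ge0$, so the scheme of [17] is included. In 2025, Boţ et al. [5] obtained rates for function values under Hölderian growth or the condition of [3]. Methods for nonconvex objectives appear in [1, 6, 14]. As far as we know, the guarantees available in that setting concern stationarity. This leaves open whether the penalty scheme finds a local minimizer.

Randomly initialized gradient descent avoids strict saddles [13], also with varying steps [15, 16]. The closest result to ours is due to Davis and Drusvyatskiy [7]. Building on [9], they showed that randomly initialized proximal methods converge only to local minimizers of generic weakly convex semialgebraic problems. For (1.1), their methods require projections or proximal steps on $\mathcal C$.

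These arguments do not apply directly to (**RGPA**). A constrained saddle is in general not a fixed point of any step of the scheme. Moreover, the expansion per step tends to zero, while the Jacobian of the step may vary by a fixed amount in every neighborhood of the saddle. In fact, saddle avoidance can fail (Example 4.2).

Our main result, Theorem 3.8, shows that such failures are exceptional when $g$ is definable. Under Assumption A below, for almost every $v$ and almost every $x_1$, a bounded run for

$$f_v:=f-\langle v,\cdot\rangle$$

converges to a strong local minimizer of $f_v$ on $\mathcal C$. The set $\mathcal C$ may be nonsmooth or have empty interior, $g$ may be infinitely flat along it, and $f$ need not be definable. The proof bounds the total variation of the multipliers $\beta_n\nabla g(x_n)$ and uses this bound to linearize whole blocks of iterations. Without definability the theorem is false, even for a quadratic $f$ and a semialgebraic set $\mathcal C$ (Example 4.3).

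We close this section with notation. A point $\bar x\in\mathcal C$ is *stationary* if $-\nabla f(\bar x)$ belongs to the normal cone $N_{\mathcal C}(\bar x)$. A stationary point is a *strong local minimizer* if

$$\liminf_{\mathcal C\setminus\{\bar x\}\ni x\to\bar x}\frac{f(x)-f(\bar x)}{\|x-\bar x\|^2}$$

is positive, and a *strict saddle* if this number is negative. "Null" and "almost every" refer to Lebesgue measure.

Put $g_\beta:=\beta g$ for $0<\beta<\infty$, and let $g_\infty$ be the indicator function of $\mathcal C$. Define

$$\Phi_\beta(w):=\max_x\{\langle w,x\rangle-\tfrac12\|x\|^2-g_\beta(x)\}.$$

The maximizer is $P_\beta(w)=\nabla\Phi_\beta(w)$, where $P_\beta=(I+\beta\nabla g)^{-1}$ and $P_\infty$ is the projection onto $\mathcal C$. These maps are nonexpansive. As $\beta\to\infty$, we have $\Phi_\beta\to\Phi_\infty$ pointwise and $P_\beta\to P_\infty$ locally uniformly. See [4] for these and other standard facts of convex analysis. Finally, let

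$$\Psi_\beta(w):=\nabla f(P_\beta(w))+w-P_\beta(w).$$

The map $\Psi_\infty$ is Robinson's normal map [18]. Its zeros $\bar w$ correspond bijectively to the stationary points through $\bar x=P_\infty(\bar w)$ and $\bar w=\bar x-\nabla f(\bar x)$.

## 2. The Hypotheses

Write

$$h_n:=(1+\alpha_n)\lambda_n,\quad \gamma_n:=h_n\beta_n,\quad \Omega_n:=f+\beta_ng,\quad L_n:=L_f+\beta_nL_g.$$

**Assumption A**

(I) The function $g$ is definable in an o-minimal structure on the real field.

(II) $\beta_n\to\infty$, $\sum_nh_n=\infty$, and $|\beta_{n+1}-\beta_n|\le Kh_n\beta_n$ for some $K>0$ and all $n$.

(III) $h_nL_n\le2-2c$ for some $c\in(0,1)$ and all $n$.

(IV) For each $n$, the matrix $I-h_n\nabla^2\Omega_n(x)$ is invertible for almost every $x$.

**Remark 2.1.** Condition (I) covers semialgebraic functions and functions built from them with $\exp$ and $\log$. We use the monotonicity theorem, definable choice, $C^1$ cell decomposition and the dimension theory of definable sets [8].

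The Hessian in (IV) exists almost everywhere by Rademacher's theorem, and (IV) is automatic if $h_nL_n<1$. In general, for given $\lambda_n$ and $\beta_n$, it excludes at most countably many $\alpha_n$. Indeed, each $x$ belongs to at most $d$ of the sets $\{x:\det(I-h\nabla^2\Omega_n(x))=0\}$, $h>0$, so only countably many of them have positive measure. None of the conditions changes when $f$ is replaced by $f_v$.

**Remark 2.2.** The parameters of [2, Remark 2.2] have the form $\alpha_n=1/(n+1)$, $\beta_n=b+an^q$ and $\lambda_n=\gamma/\beta_n$, with $\lambda_nL_n<1/3$. They satisfy (II)–(IV) for every $q\in(0,1]$. For $q<1$ they also satisfy

$$\beta_{n+1}-\beta_n=o(h_n\beta_n). \tag{2.1}$$

Under (III), every run is bounded if $\mathcal C$ is bounded, $\{\beta_n\}$ is nondecreasing and the objective is bounded below. In that case $g$ is coercive, and $g(x_n)+(f(x_n)-\inf f)/\beta_n$ is nonincreasing by (3.2) below.

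## 3. Convergence analysis for nonconvexity

Conditions (II)–(IV) are assumed throughout this section. A *run* is a sequence generated by (**RGPA**), possibly started at a later index. For a run, set

$$u_n:=\nabla\Omega_n(x_n),\qquad w_n:=x_n+\beta_n\nabla g(x_n).$$

Then

$$x_{n+1}=x_n-h_nu_n,\qquad x_n=P_{\beta_n}(w_n),\qquad u_n=\Psi_{\beta_n}(w_n). \tag{3.1}$$

We have $h_n=O(1/\beta_n)\to0$ and $\log(\beta_{n+1}/\beta_n)=O(h_n)$. The descent lemma gives

$$\Omega_n(x_{n+1})\le\Omega_n(x_n)-ch_n\|u_n\|^2. \tag{3.2}$$

We shall also use the inequality

$$|1-s|\le1-cs\qquad(0\le s\le2-2c). \tag{3.3}$$

The first lemma describes the first-order behavior of the scheme.

**Lemma 3.1.** *For a bounded run, the following hold.*

(i) *$\{u_n\}$ is bounded and $\beta_ng(x_n)\to0$.*

(ii) *If $\{f(x_n)\}$ converges, then $u_n\to0$ and every cluster point is stationary.*

(iii) *If every bounded set contains finitely many stationary points, then $\{x_n\}$ converges.*

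*Proof.* We use the following fact twice. Suppose that $\{a_n\}$ is bounded below, that $a_{n+1}\le a_n+o(1)$, and that $a_{n+1}\le a_n-\eta h_n$ for all large $n$ with $a_n\ge\ell$, where $\eta>0$. Then $\limsup a_n\le\ell$. Indeed, the sequence falls below $\ell$ infinitely often and can overshoot $\ell$ only by $o(1)$.

Since $\nabla f(x_n)/\beta_n\to0$, the descent lemma for $g$ gives

$$g(x_{n+1})\le g(x_n)-\gamma_n\big(c\|\nabla g(x_n)\|^2-o(1)\big).$$

By convexity, $g(x_n)\le d_n\|\nabla g(x_n)\|$, where $d_n:=\operatorname{dist}(x_n,\mathcal C)$ is bounded. The fact above yields $g(x_n)\to0$, and hence $d_n\to0$. With $G:=\sup_n\|\nabla f(x_n)\|$, we also have

$$\beta_ng(x_n)\le(\|u_n\|+G)d_n. \tag{3.4}$$

Let $q_n:=\beta_n(\nabla g(x_{n+1})-\nabla g(x_n))$. Cocoercivity gives $\|q_n\|^2\le-\gamma_nL_g\langle q_n,u_n\rangle$. As $\gamma_nL_g\le2$, it follows that $\|u_n+q_n\|\le\|u_n\|$. Therefore

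$$\|\nabla\Omega_n(x_{n+1})\|\le(1+L_fh_n)\|u_n\|,\qquad \beta_n\|\nabla g(x_{n+1})\|=O(1+\|u_n\|).$$

By (II), there is a constant $A$ such that

$$1+\|u_{n+1}\|\le(1+Ah_n)(1+\|u_n\|). \tag{3.5}$$

Likewise, $|\beta_{n+1}-\beta_n|g(x_{n+1})=O(h_nd_{n+1})(1+\|u_n\|)$. Thus (3.2) shows that $E_n:=\Omega_n(x_n)$ satisfies

$$E_{n+1}\le E_n-\tfrac c2h_n\|u_n\|^2+o(h_n). \tag{3.6}$$

For large $n$, (3.4) shows that $E_n\ge1+\sup_kf(x_k)$ implies $\|u_n\|\ge1$. By the initial fact, $\{E_n\}$ is bounded.

Fix $s\in(0,1]$. For large $m$, let $k<m$ be the largest index with $\sum_{k\le n<m}h_n\ge s$. This sum is $s+o(1)$. Bound $\min_{k\le n<m}\|u_n\|$ by summing (3.6), and then apply (3.5). This gives

$$1+\|u_m\|\le e^{As+o(1)}\left(1+\sqrt{\frac{2|E_k-E_m|+o(1)}{cs}}\right).$$

Taking $s=1$ and using (3.4) proves (i).

If $\{f(x_n)\}$ converges, so does $\{E_n\}$. Then $\limsup\|u_m\|\le e^{As}-1$ for every $s$, so $u_n\to0$. Moreover,

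$$\langle u_n-\nabla f(x_n),y-x_n\rangle=\beta_n\langle\nabla g(x_n),y-x_n\rangle\le0\qquad(y\in\mathcal C).$$

Hence the limit of any convergent subsequence along which $u_n\to0$ is stationary. This proves (ii).

For (iii), suppose that $\{E_n\}$ does not converge. Strictly between its lower and upper limits, choose an interval $[a,b]$, $a<b$, containing no value of $f$ at a stationary cluster point. By (i) and the preceding observation, $\|u_n\|$ is bounded away from zero for large $n$ with $E_n\in[a,b]$. By (3.6), $E_n$ eventually cannot cross $[a,b]$ upward, which is a contradiction. So (ii) applies, and there are finitely many cluster points. Since $x_{n+1}-x_n\to0$, there is only one. □

The next lemma is the source of all the regularity that we obtain from definability. Call a definable subset of $\mathbb R^d$ *small* if its dimension is less than $d$. Small sets are null, and their closures and finite unions are small.

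**Lemma 3.2.** *Let $F:\mathbb R^d\times[1,\infty)\to\mathbb R^m$ be definable, with $F(w,\cdot)$ bounded for each $w$. Every point outside a small set is the center of an open ball $U$ such that, for some $\beta_0$, the map $F$ is $C^1$ on $U\times(\beta_0,\infty)$ and is Lipschitz there in the variables $(w,\log\beta)$.*

*Proof.* We may take $m=1$. Suppose that a definable property of $(w,\beta)$ holds for all large $\beta$, for each $w$ in a definable set. The infimum of the admissible thresholds in $[1,\infty)$ is a definable function of $w$, and so it is continuous outside a small set. Consequently, each point of the set, outside a small set, has a neighborhood on which one threshold works. We call this *local uniformity*.

The points near which $F$ is not $C^1$ form a definable set of dimension at most $d$. Its fiber over $w$ is therefore finite for $w$ outside a small set. For such $w$, the functions $\beta\partial_\beta F$ and $\partial_{w_i}F$ have limits in $[-\infty,\infty]$ as $\beta\to\infty$. The first limit is zero, since $F(w,\cdot)$ is bounded.

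Suppose that $\partial_{w_i}F\to+\infty$ on a set that is not small. By local uniformity, this set contains a ball on which $F$ is $C^1$ and $\partial_{w_i}F\ge0$ for all large $\beta$. Fatou's lemma on a segment in that ball gives $F(w+se_i,\beta)-F(w,\beta)\to\infty$, contrary to boundedness. The limit $-\infty$ is excluded in the same way.

Thus $\varphi(w):=\lim_\beta\nabla_wF(w,\beta)$ is finite and continuous outside a small set. To finish, apply local uniformity to the property that $F$ is $C^1$ near $(w,\beta)$ and $\|\nabla_wF\|+\beta|\partial_\beta F|\le\|\varphi(w)\|+1$. □

We call $\bar w\in\mathbb R^d$ *regular* if there are an open ball $U$ centered at $\bar w$ and a number $\beta_0$ with the following properties.

- For $\beta>\beta_0$, the function $g$ is $C^2$ on the open set $P_\beta(U)$.
- On $U\times(\beta_0,\infty)$, the matrices
$$S(w,\beta):=\nabla^2g(P_\beta(w)),\qquad Q(w,\beta):=(I+\beta S(w,\beta))^{-1}=DP_\beta(w),$$
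and some orthogonal matrix $R(w,\beta)$ with $R^\top SR$ diagonal, are Lipschitz in $(w,\log\beta)$.
- $Q(\cdot,\beta)$ converges uniformly on $U$ as $\beta\to\infty$.

In that case $P_\infty$ is $C^1$ on $U$, and the uniform limit is $DP_\infty$. Let $Z$ be the set of points that are not regular. It is closed and depends only on $g$.

**Lemma 3.3.** *Under (I), the set $Z$ is contained in a small set.*

*Proof.* Define $S$ as above wherever $\nabla g$ is differentiable at $P_\beta(w)$, and put $S=0$ elsewhere. Let $Q=(I+\beta S)^{-1}$, and obtain $R$ by definable choice. Apply Lemma 3.2 to $(P_\beta(w),S,Q,R)$.

Where $P_\beta$ is $C^1$, its derivative is invertible because $P_\beta^{-1}=I+\beta\nabla g$ is Lipschitz. The inverse function theorem then shows that $g$ is $C^2$ on $P_\beta(U)$. Finally, $Q(w,\cdot)$ converges because it is bounded and definable. The common Lipschitz constant makes the convergence uniform on $U$. □

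For the next three lemmas, fix a stationary point $\bar x$ such that $\bar w:=\bar x-\nabla f(\bar x)$ is regular. Put

$$H:=\nabla^2f(\bar x),\qquad \bar Q:=DP_\infty(\bar w),\qquad T:=\operatorname{Ran}\bar Q,$$

and let $\Pi$ be the orthogonal projection onto $T$. The matrix $\bar Q$ is symmetric, and $0\preceq\bar Q\preceq I$. Define the symmetric operator

$$M:=\Pi H|_T+(\bar Q|_T)^{-1}-I\quad\text{on }T.$$

Let $\mu(\bar x)$ be its least eigenvalue, with $\mu(\bar x)=+\infty$ if $T=\{0\}$.

**Lemma 3.4.** *Let $\mu'<\mu(\bar x)$ be real. For all sufficiently large $\beta\le\infty$, all $w$ near $\bar w$ and all $x$ near $\bar x$, in neighborhoods independent of $\beta$, the point $z=P_\beta(w)$ satisfies*

$$(f+g_\beta)(x)\ge(f+g_\beta)(z)+\langle\Psi_\beta(w),x-z\rangle+\tfrac{\mu'}2\|x-z\|^2. \tag{3.7}$$

*In particular, $\bar x$ is a strong local minimizer if $\mu(\bar x)>0$, and $\mu(\bar x)<0$ if $\bar x$ is a strict saddle.*

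*Proof.* As $\epsilon\downarrow0$, the $T$-block of $H+(\bar Q+\epsilon I)^{-1}-I$ tends to $M$. Its $T^\perp$-block tends to $+\infty$, and its off-diagonal blocks are fixed. We can therefore fix $\epsilon>0$ for which this matrix is $\succ\mu'I$.

Put $\delta=x-z$ and $\omega=(\bar Q+\epsilon I)^{-1}\delta$. Near $\bar w$ and for large $\beta$, we have $DP_\beta\preceq\bar Q+\epsilon I$. Hence

$$\langle w+\omega,x\rangle-\tfrac12\|x\|^2-g_\beta(x)\le\Phi_\beta(w+\omega)\le\Phi_\beta(w)+\langle z,\omega\rangle+\tfrac12\langle\omega,\delta\rangle.$$

Substituting $\Phi_\beta(w)=\langle w,z\rangle-\frac12\|z\|^2-g_\beta(z)$ gives

$$g_\beta(x)\ge g_\beta(z)+\langle w-z,\delta\rangle+\tfrac12\langle\delta,((\bar Q+\epsilon I)^{-1}-I)\delta\rangle.$$

Adding Taylor's formula for $f$ at $z$ proves (3.7). For the last assertions, take $\beta=\infty$ and $w=\bar w$. □

We now bound the total variation of $\{w_n\}$.

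**Lemma 3.5.** *There are $r,A>0$ and $n_0$ with the following property. If $n_0\le k<m$ and a run satisfies $\|w_n-\bar w\|\le r$ for $k\le n\le m$, then*

$$\sum_{n=k}^{m-1}\|w_{n+1}-w_n\|\le A\Big(\|u_k\|+\sum_{n=k}^{m-1}h_n\Big).$$

*Proof.* Since $\Psi_\infty(\bar w)=0$, (3.1) shows that $\|u_n\|$ is uniformly as small as we wish when $r$ is small and $n_0$ is large. The implied constants below do not depend on such a choice or on the run.

Fix $k\le n<m$. For $s\in[0,1]$, put $x(s)=x_n-sh_nu_n$ and $w(s)=x(s)+\beta_n\nabla g(x(s))$. Since $\|w(s)-w_n\|\le(h_n+2)\|u_n\|$, this path lies in $U$, and

$$w'(s)=-h_nu_n-\gamma_nS(w(s),\beta_n)u_n.$$

Set $S_n=\gamma_nS(w_n,\beta_n)$, $e_n=\|S_nu_n\|$ and $\ell_n=\max_s\|w'(s)\|$. The Lipschitz property of $S$ gives

$$\ell_n\le h_n\|u_n\|+e_n+O(\ell_n\|u_n\|).$$

As $u_n$ is small, $\ell_n\le2e_n+h_n$. Also $w_{n+1}-w(1)=O(h_n)$ by (II), because $\beta_n\nabla g(x_{n+1})=w(1)-x_{n+1}$ is bounded. Using $u_n=w_n-x_n+\nabla f(x_n)$, we obtain

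$$\|w_{n+1}-w_n\|\le2e_n+O(h_n),\qquad u_{n+1}=(I-S_n)u_n+O(\|u_n\|e_n+h_n). \tag{3.8}$$

We measure $u_n$ in the $\ell^1$ norm of the moving eigenbasis. Let $R_n=R(w_n,\beta_n)$ and $N_n=\|R_n^\top u_n\|_1$. Applying (3.3) to each coordinate gives

$$\|R_n^\top(I-S_n)u_n\|_1\le N_n-c\|R_n^\top S_nu_n\|_1\le N_n-ce_n.$$

By (3.8) and regularity, $\|R_{n+1}-R_n\|=O(e_n+h_n)$. Therefore

$$N_{n+1}\le N_n-ce_n+O\big((\|u_n\|+\|u_{n+1}\|)e_n+h_n\big)\le N_n-\tfrac c2e_n+O(h_n).$$

Sum this inequality and use (3.8) together with $N_k\le\sqrt d\,\|u_k\|$. □

The next lemma linearizes a block of iterations. Its use of moving spectral projections is in the spirit of the adiabatic theorem [12]. Suppose that $T\ne\{0\}$, and put $\Lambda:=e^{-M}\Pi$.

**Lemma 3.6.** *For each $\eta>0$ there are $r>0$ and $n_0$ with the following property. Let $k\ge n_0$, and let $m$ be the first index with $\sum_{k\le n<m}h_n\ge1$. If two runs satisfy $\|w_n-\bar w\|\le r$ and $\|w_n'-\bar w\|\le r$ for $k\le n\le m$, then*

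$$\|(x_m-x_m')-\Lambda(x_k-x_k')\|\le\eta\|x_k-x_k'\|.$$

*Proof.* Here $o(1)$ denotes a quantity that tends to zero as $r\to0$ and $n_0\to\infty$, uniformly in the runs and indices. Put

$$\delta_n=x_n-x_n',\qquad Q_n=\int_0^1Q(w_n'+s(w_n-w_n'),\beta_n)\,ds,\qquad B_n=Q_n^{-1}-I.$$

Then $(1+\beta_nL_g)^{-1}I\preceq Q_n\preceq I$ and $\delta_n=Q_n(w_n-w_n')$. Thus $B_n\delta_n=\beta_n(\nabla g(x_n)-\nabla g(x_n'))$, and

$$\delta_{n+1}=(I-h_nB_n-h_nH_n)\delta_n,\qquad 0\preceq h_nB_n\preceq(2-2c)I. \tag{3.9}$$

Here $H_n=H+o(1)$ is the average of $\nabla^2f$ on $[x_n',x_n]$. In particular, $\|\delta_{n+1}\|\le(1+L_fh_n)\|\delta_n\|$. The case $\delta_k=0$ is trivial. Otherwise we rescale the linear recursion so that $\|\delta_k\|=1$, and then $\delta_n=O(1)$ throughout the block.

We have $Q_n=\bar Q+o(1)$. Let $\Pi_n$ be the spectral projection of $Q_n$ for the eigenvalues exceeding half the least positive eigenvalue of $\bar Q$. Because of the spectral gap, $\Pi_n$ and $\Pi_nB_n$ are smooth functions of $Q_n$ near $\bar Q$. Hence

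$$\Pi_n=\Pi+o(1),\qquad \Pi_nB_n=((\bar Q|_T)^{-1}-I)\Pi+o(1).$$

On $\ker\Pi_n$ we have $B_n\succeq\nu I$, for a number $\nu>0$ with $1/\nu=o(1)$. Put $\theta_n=\|\Pi_{n+1}-\Pi_n\|$. The Lipschitz property of $Q$ and Lemma 3.5, applied to both runs, give

$$\sum_{i\le n<j}\theta_n\le O\Big(\sum_{i\le n<j}h_n\Big)+o(1)\qquad(k\le i<j\le m). \tag{3.10}$$

*The normal component.* Let $b_n=\|(I-\Pi_n)\delta_n\|$. By (3.3) and (3.9),

$$b_{n+1}\le e^{-c\nu h_n}b_n+O(h_n+\theta_n). \tag{3.11}$$

Suppose that $\sum_{k\le i<n}h_i\ge\nu^{-1/2}$. Iterate (3.11) over the shortest stretch ending at $n$ whose steps sum to at least $\nu^{-1/2}$. Its steps sum to $o(1)$, so (3.10) gives $b_n\le O(e^{-c\sqrt\nu})+o(1)=o(1)$. Over the remaining initial indices, $h_n+\theta_n$ sums to $o(1)$. Consequently,

$$b_m=o(1),\qquad \sum_{n=k}^{m-1}(h_n+\theta_n)b_n=o(1). \tag{3.12}$$

*The tangential component.* Let $a_n=\Pi\Pi_n\delta_n\in T$, so that $\delta_n=a_n+O(b_n)+o(1)$. We have

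$$a_{n+1}-a_n=\Pi\Pi_n(\delta_{n+1}-\delta_n)+\Pi(\Pi_{n+1}-\Pi_n)\delta_{n+1}.$$

By (3.9), the first term is $-h_n(Ma_n+O(b_n)+o(1))$. Since $\Pi_n(\Pi_{n+1}-\Pi_n)\Pi_{n+1}=0$, the second has norm at most $\theta_n(b_{n+1}+o(1))$. By (3.11), this is at most $\theta_n(b_n+o(1))$. Thus (3.10) and (3.12) yield

$$a_{n+1}=(I-h_nM)a_n+r_n,\qquad \sum_{n=k}^{m-1}\|r_n\|=o(1).$$

The steps are $o(1)$ and sum to $1+o(1)$, so $a_m=e^{-M}a_k+o(1)$. Finally, $a_k=\Pi\delta_k+o(1)$ and $\delta_m=a_m+o(1)$. □

**Proposition 3.7.** *The starting points whose runs converge to a stationary point $\bar x$ with $\bar x-\nabla f(\bar x)\notin Z$ and $\mu(\bar x)<0$ form a null set. This includes convergence to any strict saddle with $\bar x-\nabla f(\bar x)\notin Z$.*

*Proof.* Fix one such $\bar x$. Let $E\ne\{0\}$ be spanned by the eigenvectors of $\Lambda$ with eigenvalues greater than $1$, and let $a>1$ be the least of these eigenvalues. On $E^\perp$, the norm of $\Lambda$ is at most $1$. Apply Lemma 3.6 with $\eta=(a-1)/4$.

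Write $\delta=\delta^++\delta^-\in E\oplus E^\perp$. If $\|\delta^-\|\le\|\delta^+\|$ and $\|\tilde\delta-\Lambda\delta\|\le\eta\|\delta\|$, then

$$\|\tilde\delta^+\|\ge\tfrac{a+1}2\|\delta^+\|\ge\|\tilde\delta^-\|. \tag{3.13}$$

For $k\ge n_0$, let $X_k$ be the closed set of points $x_k$ whose runs satisfy $\|w_n-\bar w\|\le r$ for all $n\ge k$. Two such runs stay within distance $2r$ of each other, by (3.1). If they started with a nonzero difference in $E$, then (3.13), applied to consecutive blocks, would make their distance unbounded. Hence $X_k$ meets each translate of $E$ at most once, and it is null by Fubini's theorem.

Each step map is Lipschitz and, by (IV), has nonzero Jacobian almost everywhere. By the area formula [11], its preimages of null sets are null. So the set of $x_1$ with $x_k\in X_k$ for some $k\ge n_0$ is null.

Countably many of the open balls $B(\bar w,r)$ obtained in this way cover all the points $\bar w$ under consideration. If a run converges to one of the stationary points in the statement, Lemma 3.1 (ii) shows that $w_n=x_n+u_n-\nabla f(x_n)$ converges to the corresponding $\bar w$. It therefore eventually stays in one of these balls. This proves the first assertion, and the second follows from Lemma 3.4. □

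We can now prove the main result.

**Theorem 3.8.** *Let $f$ and $g$ be as in Section 1, with $g$ definable. There is a null set $\mathcal V\subset\mathbb R^d$, depending only on $f$ and $g$, with the following property. Let $v\notin\mathcal V$, and apply (**RGPA**) to $f_v$ with any parameters satisfying Assumption A.*

(i) *Every bounded run converges to a stationary point $\bar x$ of $f_v$ on $\mathcal C$, and $\beta_n\nabla g(x_n)\to-\nabla f_v(\bar x)$.*

(ii) *For almost every $x_1$, if the run is bounded, then $\bar x$ is a strong local minimizer of $f_v$ on $\mathcal C$.*

(iii) *Suppose also that (2.1) holds. For almost every $x_1$, if the run is bounded and $g\ge a\operatorname{dist}(\cdot,\mathcal C)^\rho$ near $\bar x$, with $a>0$ and $\rho\ge2$ rational, then*

$$\|x_n-\bar x\|=O\big(\beta_n^{-1/(\rho-1)}\big).$$

*Proof.* For rational $\kappa>0$, put $F_\kappa(w,\beta)=\beta^{1+\kappa}g(P_\beta(w))$. Let $Z_\kappa$ be the small set given by Lemma 3.2 for $F_\kappa/(1+F_\kappa)$. Define

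$$\mathcal V:=\Psi_\infty\Big(Z\cup\bigcup_\kappa Z_\kappa\cup\{w\notin Z:\det D\Psi_\infty(w)=0\}\Big).$$

Since $\Psi_\infty$ is Lipschitz, $\mathcal V$ is null by Lemma 3.3 and the area formula. The normal map of $f_v$ is $\Psi_\infty-v$. Fix $v\notin\mathcal V$, and from now on write $f$ for $f_v$. Every zero $\bar w$ of its normal map is regular, lies in no $Z_\kappa$, and has invertible derivative

$$D\Psi_\infty(\bar w)=H\bar Q+I-\bar Q.$$

(i) The zeros form a closed discrete set. Hence bounded sets contain finitely many stationary points, and Lemma 3.1 applies.

(ii) Suppose that $My=0$ with $y\in T$. Put $\omega=(\bar Q|_T)^{-1}y-(I-\Pi)Hy$. Then $\bar Q\omega=y$ and $D\Psi_\infty(\bar w)\omega=My=0$, so $y=0$. Thus $\mu(\bar x)\ne0$ at every stationary point. By Proposition 3.7, for almost every $x_1$ the limit of a bounded run has $\mu(\bar x)>0$. Now apply Lemma 3.4.

(iii) Consider a run with $\mu(\bar x)>0$, and put $\kappa=1/(\rho-1)\le1$. For $w$ near $\bar w$ and $\beta$ large, let $x=P_\beta(w)$ and $s=\operatorname{dist}(x,\mathcal C)$. Then

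$$as^\rho\le g(x)\le s\|\nabla g(x)\|=O(s/\beta).$$

So $s=O(\beta^{-\kappa})$, and $F_\kappa$ is bounded for these $(w,\beta)$. Since $\bar w\notin Z_\kappa$, the function $g\circ P_\beta$ has Lipschitz constant $O(\beta^{-1-\kappa})$ on a fixed neighborhood of $\bar w$. The envelope formula gives

$$\Phi_\beta(w)-\Phi_\infty(w)=\int_\beta^\infty g(P_t(w))\,dt.$$

This function has Lipschitz constant $O(\beta^{-\kappa})$ near $\bar w$, and hence $\|P_\beta(\bar w)-\bar x\|=O(\beta^{-\kappa})$.

Near $\bar w$ we have $\Psi_\beta\to\Psi_\infty$ in $C^1$. By the inverse function theorem, for large $\beta$ the maps $\Psi_\beta$ are uniformly bi-Lipschitz on a fixed ball about $\bar w$. Each has a zero $\hat w_\beta$ there, and

$$\|\hat w_\beta-\bar w\|=O(\|\Psi_\beta(\bar w)\|)=O(\beta^{-\kappa}).$$

Thus $z_n:=P_{\beta_n}(\hat w_{\beta_n})$ satisfies $\|z_n-\bar x\|=O(\beta_n^{-\kappa})$.

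Fix $0<\mu'<\mu(\bar x)$ and put $D_n=\Omega_n(x_n)-\Omega_n(z_n)$. For large $n$, (3.7) with $w=\hat w_{\beta_n}$ and with $w=w_n$ gives

$$\tfrac{\mu'}2\|x_n-z_n\|^2\le D_n\le\tfrac1{2\mu'}\|u_n\|^2,\qquad \Omega_n(z_{n+1})\ge\Omega_n(z_n).$$

Together with (3.2), this yields

$$D_{n+1}\le D_n-ch_n\|u_n\|^2+(\beta_{n+1}-\beta_n)(g(x_{n+1})-g(z_{n+1})).$$

We have $\|w_{n+1}-\hat w_{\beta_{n+1}}\|=O(\|u_{n+1}\|)$. By the Lipschitz bound for $g\circ P_\beta$, the last term above is $O(h_n\beta_n^{-\kappa}\|u_{n+1}\|)$. By (3.5), $\|u_{n+1}\|\le\|u_n\|+O(h_n)$, and $h_n=O(\beta_n^{-\kappa})$. Young's inequality now gives

$$D_{n+1}\le(1-c\mu'h_n)D_n+O(h_n\beta_n^{-2\kappa}).$$

By (2.1), the numbers $Y_n=\beta_n^{2\kappa}D_n$ eventually satisfy $Y_{n+1}\le(1-c\mu'h_n/2)Y_n+O(h_n)$, so they are bounded. Therefore $\|x_n-z_n\|=O(\beta_n^{-\kappa})$. □

For semialgebraic $g$, the growth condition in (iii) holds for some $\rho$ by the Łojasiewicz inequality. For $\rho=2$, the rate is exact whenever $\nabla f_v(\bar x)\ne0$. This follows from (i) and $\|x_n-\bar x\|\ge\|\nabla g(x_n)\|/L_g$.

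## 4. Examples

We begin with the constraint used in the experiments of [2].

**Example 4.1.** Let $g(x)=\frac12\|\mathbf Ax-\mathbf b\|^2$, where $\mathbf Ax=\mathbf b$ is solvable. Here $S=\mathbf A^\top\mathbf A$, the matrix $R$ can be taken constant, and $Q=(I+\beta\mathbf A^\top\mathbf A)^{-1}$. Thus $Z=\emptyset$. By Proposition 3.7, convergence to a strict saddle occurs only from a null set of starting points, with no perturbation of $f$.

**Example 4.2 (the perturbation cannot be omitted).** Let $G(s,t)=t^2/(2-|s|)$ for $|s|\le1$, and $G=+\infty$ otherwise. This function is closed and convex. Its Moreau envelope

$$g(x)=\min_y\{G(y)+\tfrac12\|x-y\|^2\}$$

is convex and semialgebraic, with $L_g=1$ and $\mathcal C=[-1,1]\times\{0\}$. It satisfies $g\ge\frac14\operatorname{dist}(\cdot,\mathcal C)^2$. Since $\partial G(0,t/2)=[-t^2/16,t^2/16]\times\{t/2\}$, we have $\nabla g(s,t)=(s,t/2)$ on

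$$\mathcal W=\{(s,t):0<t\le2,\ |s|\le t^2/16\}.$$

Take $f(s,t)=-t-s^2/2$ and any parameters satisfying Assumption A with $\beta_n\ge1$ and $\gamma_n\le1$. On $\mathcal W$, one step is

$$s^+=(1-\gamma_n+h_n)s,\qquad t^+=(1-\gamma_n/2)t+h_n.$$

Here $0<t^+\le2$ and

$$(t^+/t)^2\ge\big(1-(\gamma_n-h_n)/2\big)^2\ge1-\gamma_n+h_n\ge0.$$

So $\mathcal W$ is invariant. Lemma 3.1 (i) gives $t_n\to0$, and then $s_n\to0$. Thus all runs from a set of positive area converge to the origin, which is a strict saddle and the unique *maximizer* of $f$ on $\mathcal C$.

**Example 4.3 (definability cannot be omitted).** *There exist a quadratic $f$ and a convex $g$ on $\mathbb R^3$, parameters satisfying (II)–(IV), a set $\mathcal K$ of positive measure and an open ball $\mathcal B$ with the following properties. The gradient of $g$ is Lipschitz, $\mathcal C$ is semialgebraic, and $g$ grows quadratically near $\mathcal C$. For every $v\in\mathcal K$ and $x_1\in\mathcal B$, the run for $f_v$ converges to a strict saddle.*

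We build moving wells that carry out a binary search for the saddle. A well splits into four, and the repulsion of the saddle selects the well on the far side. A half-turn then carries that well toward the saddle. This motion against the applied force resembles negative mobility in physics [10].

*Proof. Step 1: the wells.* We define a smooth function $V(\xi,\tau)$ on $\mathbb R^2\times[0,1]$ that is $\mathbb Z^2$-periodic in $\xi$. On the unit square, write $\zeta=\xi-(\frac12,\frac12)$. Let $\chi$ be a smooth radial cutoff, equal to $1$ for $\|\zeta\|\le0.4$ and to $0$ for $\|\zeta\|\ge0.45$. Put

$$W_\theta(\zeta)=\chi(\zeta)\sum_{i=1}^2\big(\tfrac14\zeta_i^4-\tfrac\theta2\zeta_i^2\big).$$

As $\tau$ increases, $V$ passes through three stages, each parametrized smoothly and constant near its ends.

1. $V=W_\theta$, with $\theta$ increasing from $-1/16$ to $1/16$.
2. The function $W_{1/16}$ is rotated about $\zeta=0$ through the angle $\pi$, which returns it to itself.
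3. It is interpolated linearly to $\frac14V(2\xi,0)$.

Both functions in stage 3 have nondegenerate local minima at $\zeta=(\pm\frac14,\pm\frac14)$, and so do their convex combinations. Extend $V$ to $\tau\ge0$ by $V(\xi,\tau+1)=\frac14V(2\xi,\tau)$.

Let $a\in(0,1)^2$ have no dyadic rational coordinate. We claim that there is $m_0>0$, independent of $a$, such that for $0<m\le m_0$ the functions

$$V(\xi,\tau)-\tfrac m2\|\xi-a\|^2 \tag{4.1}$$

have a continuous branch $\xi(\tau)$ of nondegenerate local minimizers converging to $a$.

Put $b=a-(\frac12,\frac12)$. In stage 1, where $\chi=1$, the critical point equations are

$$\zeta_i^3-(\theta+m)\zeta_i=-mb_i.$$

There is exactly one root with sign opposite to that of $b_i$. Its modulus $r$ solves $r^2-\theta-m=m|b_i|/r$. At this root the second derivative is $3r^2-\theta-m>0$. As $\theta$ increases, $r$ increases continuously from $O(m)$ to $\frac14+O(m)$. For small $m$, the branch therefore stays in $\|\zeta\|<0.4$.

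In stages 2 and 3, the corresponding nondegenerate minimizer of $V$ moves to $\zeta=\frac14(\operatorname{sign}b_1,\operatorname{sign}b_2)$ and rests there. By compactness and the implicit function theorem, for small $m$ the function (4.1) has a unique critical point in a ball of fixed radius about that minimizer. This point is a nondegenerate local minimizer at distance $O(m)$ from it.

At $\tau=1$, the branch is therefore within $O(m)$ of the center of the dyadic square of side $\frac12$ containing $a$. Rescaling $\xi$ and $a$ by $2$ reproduces (4.1), up to a constant factor, with the same $m$. The construction repeats, and the pieces join by local uniqueness. For $\tau\in[j,j+1]$, the branch lies in the dyadic square of side $2^{-j}$ containing $a$. This proves the claim. The branch is jointly continuous in $(m,a,\tau)$, since each binary digit of an admissible $a$ is locally constant.

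*Step 2: the functions.* Replace $V$ by zero outside $[0,1]^2$, which preserves smoothness. Put

$$Y(\xi,\epsilon)=\epsilon V(\xi,\log_4(1/\epsilon))\quad(0<\epsilon\le1),\qquad Y(\xi,0)=0.$$

By self-similarity, there is $A>0$ such that $\|\nabla_\xi^i\partial_\epsilon^jY\|\le A\epsilon^{2-j-i/2}$ for $i+j\le2$. Set $\sigma=1/(4A)$. Let $q(\xi)=\frac12\|\xi\|^2$ for $\|\xi\|\le2$, and $q(\xi)=2\|\xi\|-2$ otherwise. Define

$$g(\xi,t)=\max_{0\le\epsilon\le1}\big\{\epsilon(t+q(\xi))-\tfrac12\epsilon^2+\sigma Y(\xi,\epsilon)\big\}.$$

The expression in braces is convex in $(\xi,t)$ and uniformly strongly concave in $\epsilon$. Its $\epsilon$-derivative is Lipschitz in $(\xi,t)$. Hence $g$ is convex, the maximizer $\epsilon$ is Lipschitz in $(\xi,t)$, and so is

$$\nabla g=(\epsilon\nabla q+\sigma\nabla_\xi Y,\ \epsilon).$$

Since $\sigma|Y|\le\epsilon^2/4$, we have $\mathcal C=\{t+q(\xi)\le0\}$, and $g\ge\frac14\operatorname{dist}(\cdot,\mathcal C)^2$ near $\mathcal C$. Where $0<\epsilon<1$ and $\|\xi\|<2$, the function $g$ is smooth and $\partial_t^2g>0$.

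Take $f(\xi,t)=-t-\frac k2\|\xi\|^2$ with $k=1+\sigma m_0/2$. For $v=(v',v_3)$ with $|v_3|$ small, put

$$p=1+v_3,\qquad m=\frac{k-p}{p\sigma}\in(0,m_0),\qquad a=-\frac{v'}{k-p}.$$

The vectors $v$ for which $a$ is admissible in Step 1 contain a compact set $\mathcal K$ of positive measure.

Let $v\in\mathcal K$, $\beta\ge3$ and $\|\xi\|<2$. The minimum of $f_v+\beta g$ over $t$ occurs where $\epsilon=p/\beta$, that is, at $t=-q(\xi)+\epsilon-\sigma\partial_\epsilon Y$. Up to a term independent of $\xi$, its value is

$$p\sigma\Big(V(\xi,\log_4(\beta/p))-\tfrac m2\|\xi-a\|^2\Big).$$

Step 1 and the Schur complement criterion give nondegenerate local minimizers $z_v(\beta)$ of $f_v+\beta g$. They are jointly continuous in $(v,\beta)$, and

$$z_v(\beta)\to\bar x_v:=(a,-\tfrac12\|a\|^2).$$

We have $-\nabla f_v(\bar x_v)=p(a,1)\in N_{\mathcal C}(\bar x_v)$. On the boundary of $\mathcal C$ near $\bar x_v$, the function $f_v$ equals $f_v(\bar x_v)-\frac{k-p}2\|\xi-a\|^2$. Thus $\bar x_v$ is a strict saddle.

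*Step 3: the parameters.* By compactness, there are radii $r_j\downarrow0$ and numbers $\sigma_j>0$, $j\ge3$, such that $\nabla^2(f_v+\beta g)\succeq\sigma_jI$ within distance $r_j$ of $z_v(\beta)$ whenever $v\in\mathcal K$ and $\beta\in[j,j+1]$. On this ball, a gradient step with $h=1/(2(L_f+\beta L_g))$ multiplies the distance to $z_v(\beta)$ by at most $1-h\sigma_j$.

Partition each $[j,j+1]$ so finely that $z_v$ moves by at most $r_{j+1}/2$ between consecutive nodes, for all $v\in\mathcal K$. Let $\beta_n$ pass through the nodes in order. Hold each node in $[j,j+1)$ until the accumulated contraction factor is at most $r_{j+1}/(2r_j)$. Choose any $\alpha_n\ge0$, and choose $\lambda_n$ so that $h_n=1/(2L_n)$. Since $0\le\beta_{n+1}-\beta_n\le1$ and $\beta_n\to\infty$, conditions (II)–(IV) hold.

By induction, a run starting within $r_3$ of $z_v(3)$ stays within $r_j$ of $z_v(\beta_n)$ while $\beta_n\in[j,j+1)$. It therefore converges to $\bar x_v$. Replacing $\mathcal K$ by a subset of positive measure and small diameter gives a common ball $\mathcal B$ of starting points. □

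## 5. Conclusions

For a definable convex penalty and parameters satisfying Assumption A, bounded runs of (**RGPA**) converge to strong local minimizers for almost every linear perturbation and almost every starting point. Neither convexity of the objective nor a conjugate summability condition is needed. Examples 4.2 and 4.3 show that, without the perturbation or without definability, the penalty can make a strict saddle attract an open set even under quadratic growth.

The results are finite-dimensional. Example 4.3 uses a specially chosen slow schedule, and we have not determined whether the same failure occurs for the power schedules of Remark 2.2.
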